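# A short proof of the optimality of adaptive policies with unbounded costs under drift and minorization conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For systems $x_{t+1}=F(x_t,a_t,\xi_t)$ with observed i.i.d. disturbances of unknown density, Minjárez-Sosa (1999) proved that one adaptive policy is asymptotically discount optimal and that another is average cost optimal. We give short proofs of both theorems using only part of his hypotheses: a drift condition for a function dominating the cost, an integrability condition on a majorant of the density, a consistent estimator and, in the average case, a minorization tied to the drift. The average cost proof rests on one elementary estimate and uses no ergodic theorem. It needs no rate for the estimator and allows any sequence of discount factors tending to 1.

*Mathematics Subject Classification:* 93E20, 90C40.

*Keywords and phrases:* Markov control process, adaptive policy, average cost, discounted cost, Bellman residual.

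## 1 Introduction

Let a controlled process be driven by

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots, \tag{1}$$

where the controller knows $F$ and observes the i.i.d. disturbances $\xi_t$, but does not know their density $\rho$. At time $t$ the controller forms an estimate $\rho_t$ and takes an action that is nearly optimal for a discounted problem with density $\rho_t$. Minjárez-Sosa [13] proved two theorems about this rule for unbounded costs. With a fixed discount factor and a drift condition, it is asymptotically discount optimal [13, Theorem 4.4]. With an additional minorization and slowly changing factors $\alpha_t\uparrow1$, it is average cost optimal [13, Theorem 5.7].

The first policy goes back to Mandl [12] and Schäl [16], and the second to Gordienko [4] and Hernández-Lerma and Cavazos-Cadena [9]. Companion results for unbounded costs are in [6], [7], [14].

The second theorem is the harder one. Its proof in [13] imports from [5] an optimality inequality and a bound on relative value functions, which depend on geometric ergodicity, uniformly over stationary policies. It then balances the estimation error against powers of $(1-\alpha_t)^{-1}$, with details deferred to [14]. Finally it telescopes over the blocks on which $\alpha_t$ is constant.

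We replace these steps by one estimate (Lemma 5.5): two suitably normalized candidates for the average cost optimality equation differ by at most a constant times the difference of their residuals. This estimate bounds the relative value functions, solves the equation, and shows that the adaptive actions nearly attain its infimum. A single telescoping sum finishes the proof. Apart from elementary analysis, we quote only textbook facts on measurability, stated in Section 2.

Subtracting a minorizing measure from a kernel is a classical device [15]. The closest earlier argument is that of Vega-Amaya [17], who used it to solve the optimality equation by Banach's theorem under continuity and compactness assumptions. Perturbation results for bounded costs appear in [8, Chapter 3], [10], [18], and weighted-norm results for discounted costs in [2]. Our contribution is the argument in Lemmas 5.5 and 5.6, which works although the estimated models need not satisfy any minorization. The discounted proof is a trimmed form of the usual contraction argument [3], [11], and the density estimate follows [6].

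Sections 2 and 3 contain the model and the preliminaries. The two theorems are proved in Sections 4 and 5, and Section 6 revisits the queue of [13].

## 2 The control model

The state space $X$ and the action space $A$ are Borel spaces, and $F:X\times A\times\mathbb R^k\to X$ is Borel. The set $\mathbf K=\{(x,a):a\in A(x)\}$ of admissible pairs and the cost $c:\mathbf K\to[0,\infty)$ are Borel. Let $\mathbf F$ be the set of Borel maps $f$ with $f(x)\in A(x)$ for all $x$. We take $\mathbf F\neq\emptyset$, since otherwise there is no Borel policy.

For a density $\mu$, let $Q_\mu(\cdot\mid x,a)$ be the law of $F(x,a,\xi)$ when $\xi$ has density $\mu$, and write

$$Q_\mu u(x,a)=\int u[F(x,a,s)]\,\mu(s)\,ds,\qquad Q=Q_\rho .$$

Functions on $X$ are also viewed as functions on $\mathbf K$. The operations $\inf_a$ and $\sup_a$ range over $A(x)$.

A policy $\pi$ chooses $a_t\in A(x_t)$ as a universally measurable function of $(x_0,a_0,\xi_0,\dots,x_t)$. This class contains the Borel policies and gives the same optimal costs. Indeed, for a fixed initial state and density, a policy can be made Borel by changing it stage by stage on null sets, using a fixed $f\in\mathbf F$ there.

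**Optimality criteria.** For $\alpha\in(0,1)$, let $V_{\alpha,\mu}(x)$ be the infimum over policies of the expectation of $\sum_t\alpha^tc(x_t,a_t)$, when $x_0=x$ and the disturbances have density $\mu$. The symbol $E_x^\pi$ always refers to the true density $\rho$. Put

$$J(\pi,x)=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}E_x^\pi c(x_t,a_t),\qquad J(x)=\inf_\pi J(\pi,x).$$

Fix a Borel function $W:X\to[1,\infty)$, a number $q\in(1,2)$ and a measurable function $\bar\rho\ge0$ on $\mathbb R^k$.

**Assumption 2.1.** *a) $c\le W$ on $\mathbf K$.*

*b) There is a measurable function $\varphi$ such that, for all $(x,a)\in\mathbf K$ and $s\in\mathbb R^k$,*

$$W[F(x,a,s)]\le\varphi(s)W(x),\qquad M^2:=\int\varphi^2\bar\rho^{\,2-q}\,ds<\infty. \tag{2}$$

These are Assumptions 2.1(a) and 2.3 of [13], where $q=1+2\varepsilon$.

**Measurability.** Put $\|u\|=\sup_X|u|/W$. A real function is *lower semianalytic* (l.s.a.) if its strict sublevel sets are analytic. Let $\mathcal L$ be the set of l.s.a. functions on $X$ with $\|u\|<\infty$. We use the following facts [1, Lemma 7.30 and Propositions 7.47, 7.48, 7.50].

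- **(M1)** Borel functions are l.s.a., and l.s.a. functions are universally measurable. Sums, nonnegative multiples and pointwise limits of l.s.a. functions are l.s.a., so $\mathcal L$ is complete. If $u\in\mathcal L$ and $Q_\mu W<\infty$, then $Q_\mu u$ is l.s.a.
- **(M2)** If $G$ is l.s.a. on $\mathbf K$ and $g=\inf_aG$ is finite, then $g$ is l.s.a. For each $\eta>0$ there is a universally measurable $f$ with $f(x)\in A(x)$ and $G(x,f(x))\le g(x)+\eta$ for all $x$.

## 3 Preliminaries on the discounted criterion

Fix $p>1$, $\beta_0\in[0,1)$ and $b_0\in[0,\infty)$. Put $p'=p/(p-1)$, $\beta=\beta_0^{1/p}$, $b=b_0^{1/p}$ and $B=1+b/(1-\beta)$.

**Definition 3.1.** *Among the densities $\mu\in L_q(\mathbb R^k)$ with $\mu\le\bar\rho$ a.e., let $\mathcal D_0$ consist of those satisfying*

$$Q_\mu W^p\le\beta_0W^p+b_0\quad\text{on }\mathbf K, \tag{3}$$

*and let $D$ consist of those satisfying*

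$$Q_\mu W\le\beta W+b\quad\text{on }\mathbf K. \tag{4}$$

Since $Q_\mu W\le(Q_\mu W^p)^{1/p}$, we have $\mathcal D_0\subset D$. In this section Assumption 2.1 holds and $\rho\in\mathcal D_0$. Iterating (3) gives, for every policy,

$$\sup_tE_x^\pi W^p(x_t)\le W^p(x)+b_0/(1-\beta_0). \tag{5}$$

**Lemma 3.2.** *Let $\alpha\in(0,1)$, $\mu\in D$ and $T_{\alpha,\mu}u=\inf_a(c+\alpha Q_\mu u)$. Then $V_{\alpha,\mu}$ is the unique fixed point of $T_{\alpha,\mu}$ in $\mathcal L$, and*

$$\|V_{\alpha,\mu}-u\|\le\frac B{1-\alpha}\,\|T_{\alpha,\mu}u-u\|,\qquad u\in\mathcal L. \tag{6}$$

**Proof.** The operator $T=T_{\alpha,\mu}$ maps $\mathcal L$ into itself, and $|Tu-Tv|\le\alpha\sup_aQ_\mu|u-v|$. By (4) and induction,

$$|T^nu-T^nv|\le\alpha^n\|u-v\|\Big(\beta^nW+b\sum_{i<n}\beta^i\Big)\le B\alpha^n\|u-v\|\,W .$$

Take $v=Tu$ and sum over $n$. It follows that $T^nu$ converges to a fixed point $V$ obeying the bound in (6). The same inequality gives uniqueness.

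To identify $V$, put $G=c+\alpha Q_\mu V-V\ge0$. Under the density $\mu$ and any policy, $EW(x_t)$ is bounded by (4). Telescoping therefore gives

$$E\sum_t\alpha^tc(x_t,a_t)=V(x)+E\sum_t\alpha^tG(x_t,a_t).$$

For each $\eta>0$, (M2) applied to $c+\alpha Q_\mu V$ provides a stationary policy along which $G\le\eta$. Hence $V=V_{\alpha,\mu}$. ∎

The *discounted discrepancy function*

$$\Phi_{\alpha,\mu}=c+\alpha Q_\mu V_{\alpha,\mu}-V_{\alpha,\mu}$$

thus satisfies $\inf_a\Phi_{\alpha,\mu}=0$.

**Density estimation.** For $\mu\in D$ put $d(\mu)=\int\varphi\,|\mu-\rho|\,ds$. By (2),

$$|Q_\mu u-Qu|\le d(\mu)\,\|u\|\,W,\qquad u\in\mathcal L. \tag{7}$$

If $0\le\mu,\mu'\le\bar\rho$, then $|\mu-\mu'|\le\bar\rho^{\,1-q/2}|\mu-\mu'|^{q/2}$, and the Cauchy–Schwarz inequality gives

$$\int\varphi\,|\mu-\mu'|\,ds\le M\|\mu-\mu'\|_q^{q/2}. \tag{8}$$

The convex set $D$ is closed in $L_q$. The bounds $0\le\mu\le\bar\rho$ and (4) pass to limits along a.e. convergent subsequences, the latter by Fatou's lemma. Total mass is preserved by (8), because $\varphi\ge1/W(x)$ for any fixed $x$. As $L_q$ is uniformly convex, the nearest-point projection onto $D$ is well defined and continuous.

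Let $\hat\rho_t$ be any $L_q$-valued Borel function of $\xi_0,\dots,\xi_{t-1}$ such that

$$\varepsilon_t:=\Big(E\|\hat\rho_t-\rho\|_q^{qp'/2}\Big)^{1/p'}\longrightarrow0, \tag{9}$$

and let $\rho_t$ be its projection onto $D$. This is the estimator of [13], where it is further required that $\varepsilon_t^{p'}=O(t^{-\gamma})$ for some $\gamma>0$.

**Lemma 3.3.** *Under (9), $E_x^\pi[d(\rho_t)W(x_t)]=O(\varepsilon_t)\to0$ for every $x$ and $\pi$.*

**Proof.** Since $\rho\in D$, we have $\|\rho_t-\rho\|_q\le2\|\hat\rho_t-\rho\|_q$. By (8) and Hölder's inequality, the expectation is at most $2M\varepsilon_t\,(E_x^\pi W^p(x_t))^{1/p}$. Now use (5). ∎

## 4 Adaptive policies in the discounted case

Fix $\alpha\in(0,1)$ and positive numbers $\delta_t$, and put $\delta=\limsup_t\delta_t$.

**Definition 4.1.** *Let $\pi^*$ be any policy whose actions satisfy $\Phi_{\alpha,\rho_t}(x_t,a_t)\le\delta_t$ for $t\ge1$.*

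**Remark 4.2.** This covers [13, Definition 4.3]. Such policies exist. To see this, append $\mu\in D$ to the state as a coordinate that never moves. The enlarged model has a Borel kernel by (8), and the proof of Lemma 3.2 applies to it unchanged. Then (M2) gives a $\delta_t$-minimizer that is universally measurable in $(\mu,x)$, which we evaluate at $(\rho_t,x_t)$.

The class $\mathcal D_0$ contains the class $D_0$ of [13], so the next result contains [13, Theorem 4.4].

**Theorem 4.3.** *Let Assumption 2.1 and (9) hold, and let $\rho\in\mathcal D_0$. Then $\pi^*$ is $\delta$-asymptotically discount optimal:*

$$\limsup_{t\to\infty}E_x^{\pi^*}\Phi_{\alpha,\rho}(x_t,a_t)\le\delta,\qquad x\in X.$$

*For $\delta=0$ these nonnegative expectations tend to zero.*

**Proof.** Let $\mu\in D$, $V=V_{\alpha,\rho}$, $z=V-V_{\alpha,\mu}$ and $H=B/(1-\alpha)$. Taking $u=0$ in (6) gives $\|V\|\le H$. Taking $u=V$ and using (7) gives $\|z\|\le H^2d(\mu)$. Since $Q_\mu W\le BW$,

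$$\Phi_{\alpha,\rho}-\Phi_{\alpha,\mu}=\alpha(Q-Q_\mu)V+\alpha Q_\mu z-z\le\big[H+(B+1)H^2\big]\,d(\mu)\,W .$$

Set $\mu=\rho_t$, evaluate at $(x_t,a_t)$, and apply Lemma 3.3. ∎

## 5 Adaptive policies in the average case

We write $m(u)=\int u\,dm$.

**Definition 5.1.** *A density $\mu\in L_q$ with $\mu\le\bar\rho$ a.e. belongs to $\mathcal D_0'$ if there are a probability measure $m$ on $X$ with $m(W^p)=b_0$ and functions $\psi_f\ge0$ such that, for all $f\in\mathbf F$ and $x\in X$,*

*i) $Q_\mu(\cdot\mid x,f(x))\ge\psi_f(x)\,m(\cdot)$;*

*ii) $Q_\mu W^p(x,f(x))\le\beta_0W^p(x)+\psi_f(x)\,b_0$.*

Every pair in $\mathbf K$ has the form $(x,f(x))$, because an element of $\mathbf F$ may be changed at one point. Also, (i) forces $\psi_f\le1$. Hence $\mathcal D_0'\subset\mathcal D_0$, and Section 3 applies.

**Definition 5.2.** *Let $\alpha_t\in(0,1)$ tend to 1, let $\delta_t>0$, and put $\delta=\limsup_t\delta_t$. Let $\hat\pi$ be any policy whose actions satisfy $\Phi_{\alpha_t,\rho_t}(x_t,a_t)\le\delta_t$ for $t\ge1$.*

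Such policies exist by Remark 4.2, and they include those of [13, Definition 5.6]. The class $\mathcal D_0'$ contains the class $D_0'$ of [13]. So the next result contains [13, Theorem 5.7].

**Theorem 5.3.** *Let Assumption 2.1 and (9) hold, and let $\rho\in\mathcal D_0'$. Then the optimal average cost $J(x)$ is a finite constant $j^*$, and*

$$J(\hat\pi,x)\le j^*+\delta,\qquad x\in X.$$

*Thus $\hat\pi$ is average cost optimal when $\delta=0$.*

The hypotheses of the theorem are in force in the following three lemmas, and $m$ is the measure associated with $\rho$. Note that $1\le m(W)\le b$.

**Lemma 5.4.** *If $z$ is universally measurable, $\|z\|<\infty$ and $m(z)=0$, then*

$$-\beta\|z^-\|\,W\le Qz\le\beta\|z^+\|\,W\quad\text{on }\mathbf K.$$

**Proof.** Fix $(x,a)=(x,f(x))$. By (i), $R=Q(\cdot\mid x,a)-\psi_f(x)m$ is a nonnegative measure of mass at most 1. By (ii), $R(W^p)\le\beta_0W^p(x)$, so Hölder's inequality gives $R(W)\le\beta W(x)$. Finally, $Qz(x,a)=R(z)$ because $m(z)=0$. ∎

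Let $\mathcal P$ be the set of pairs $(j,u)\in\mathbb R\times\mathcal L$ with $m(u)=0$. It is complete when the distance between $(i,u)$ and $(j,v)$ is taken to be $|i-j|+\|u-v\|$. The *discrepancy* and the *residual* of a pair are

$$\Delta_{j,u}=c+Qu-j-u,\qquad r_{j,u}=\inf_a\Delta_{j,u}.$$

The average cost optimality equation reads $r_{j,u}=0$. By Lemma 5.4,

$$|\Delta_{i,u}-\Delta_{j,v}|\le2\big(|i-j|+\|u-v\|\big)W, \tag{10}$$

so the residual depends continuously on the pair. The key estimate is the converse.

**Lemma 5.5.** *Put $\Lambda=3b/(1-\beta)^2$. For all $(i,u),(j,v)\in\mathcal P$,*

$$|i-j|+\|u-v\|\le\Lambda\,\|r_{i,u}-r_{j,v}\|.$$

**Proof.** Put $g=i-j$, $z=u-v$ and $\eta=\|r_{i,u}-r_{j,v}\|$. By symmetry, assume $g\ge0$. Since $\Delta_{i,u}-\Delta_{j,v}=Qz-g-z$, the function $r_{i,u}-r_{j,v}+g+z$ lies between $\inf_aQz$ and $\sup_aQz$. Lemma 5.4 gives

$$-(\beta\|z^-\|+\eta)\,W\le g+z\le(\beta\|z^+\|+\eta)\,W. \tag{11}$$

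As $g\ge0$, the upper bound gives $\|z^+\|\le\eta/(1-\beta)$, and therefore $g+z\le\eta W/(1-\beta)$. Integrating against $m$ yields $g\le b\eta/(1-\beta)$.

The lower bound in (11) gives $\|z^-\|\le(\eta+g)/(1-\beta)$. Hence

$$g+\|z\|\le g+\frac{\eta+g}{1-\beta}\le\Lambda\eta. \qquad ∎$$

**Lemma 5.6.** *There is a pair $(j^*,h)\in\mathcal P$ with $r_{j^*,h}=0$. Its discrepancy $\Phi=\Delta_{j^*,h}$ satisfies, for all $\alpha\in(0,1)$ and $\mu\in D$,*

$$0\le\Phi\le\Phi_{\alpha,\mu}+C\,\big(1-\alpha+d(\mu)\big)\,W,\qquad C=2\Lambda(2\Lambda+1). \tag{12}$$

**Proof.** Given $\alpha$ and $\mu$, put

$$\tau=1-\alpha+d(\mu),\qquad j=(1-\alpha)\,m(V_{\alpha,\mu}),\qquad u=V_{\alpha,\mu}-m(V_{\alpha,\mu}).$$

Then $(j,u)\in\mathcal P$ and $\Phi_{\alpha,\mu}=c+\alpha Q_\mu u-j-u$. By Lemma 5.4 and (7),

$$|\Delta_{j,u}-\Phi_{\alpha,\mu}|\le(1-\alpha)|Qu|+\alpha|Qu-Q_\mu u|\le\tau\|u\|\,W. \tag{13}$$

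Since $\inf_a\Phi_{\alpha,\mu}=0$, it follows that $\|r_{j,u}\|\le\tau\|u\|$.

Compare $(j,u)$ with the pair $(0,0)$, whose residual $\inf_ac$ has norm at most 1. Lemma 5.5 gives $\|u\|\le\Lambda(1+\tau\|u\|)$. As $\|u\|$ is finite,

$$\tau\le\frac1{2\Lambda}\quad\Longrightarrow\quad\|u\|\le2\Lambda\ \text{ and }\ \|r_{j,u}\|\le2\Lambda\tau. \tag{14}$$

Take $\mu=\rho$ and let $\alpha\to1$ along a sequence. By (14) the residuals tend to zero, so by Lemma 5.5 the pairs form a Cauchy sequence. By (10) their limit $(j^*,h)$ has residual zero. In particular $\Phi\ge0$.

Now let $\alpha$ and $\mu$ be arbitrary. If $\tau\le1/(2\Lambda)$, Lemma 5.5 and (14) give $|j-j^*|+\|u-h\|\le2\Lambda^2\tau$. Then (10), (13) and (14) give

$$\Phi\le\Delta_{j,u}+4\Lambda^2\tau W\le\Phi_{\alpha,\mu}+C\tau W.$$

If $\tau>1/(2\Lambda)$, compare $(j^*,h)$ with $(0,0)$ instead. Lemma 5.5 gives $|j^*|+\|h\|\le\Lambda$, and (10) gives

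$$\Phi\le c+2\Lambda W\le(2\Lambda+1)W\le C\tau W.$$

This suffices because $\Phi_{\alpha,\mu}\ge0$. ∎

**Proof of Theorem 5.3.** We have $c=j^*+\Phi+h-Qh$. Summing along any policy $\pi$ gives

$$\sum_{t=0}^{n-1}E_x^\pi c(x_t,a_t)=nj^*+h(x)-E_x^\pi h(x_n)+\sum_{t=0}^{n-1}E_x^\pi\Phi(x_t,a_t). \tag{15}$$

By (5), all terms are finite and $E_x^\pi h(x_n)$ is bounded. Therefore

$$J(\pi,x)=j^*+\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}E_x^\pi\Phi(x_t,a_t). \tag{16}$$

Here $\Phi\ge0$. For each $\eta>0$, (M2) applied to $c+Qh$ provides a stationary policy along which $\Phi\le\eta$. Hence $J(x)=j^*$ for all $x$.

For the policy $\hat\pi$, apply (12) with $\alpha=\alpha_t$ and $\mu=\rho_t$. For $t\ge1$,

$$E_x^{\hat\pi}\Phi(x_t,a_t)\le\delta_t+C(1-\alpha_t)\,E_x^{\hat\pi}W(x_t)+C\,E_x^{\hat\pi}[d(\rho_t)W(x_t)]. \tag{17}$$

The last two terms tend to zero by (5) and Lemma 3.3. So (16) gives $J(\hat\pi,x)\le j^*+\delta$. ∎

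## 6 Example

The queue of [13, Section 6] has $x_{t+1}=(x_t+a_t-\xi_t)^+$ on $X=[0,\infty)$, with actions in a compact subset of $(0,\theta]$. Let $\bar\rho$ be a constant multiple of $\min\{1,s^{-\sigma}\}$ for $s>0$ and zero otherwise, where $\sigma(2-q)>1$. Suppose that $\rho\le\bar\rho$ and that, for some $\lambda>0$,

$$Ee^{p\lambda(\theta-\xi_0)}\le\beta_0<1,\qquad 0\le c(x,a)\le W(x):=e^{\lambda x}.$$

Assumption 2.1 holds with $\varphi(s)=e^{\lambda(\theta-s)^+}$, which is bounded for $s>0$. Let $m$ be the unit mass at 0, $b_0=1$ and $\psi_f(x)=P(\xi_0\ge x+f(x))$. Condition (i) of Definition 5.1 is immediate. Condition (ii) follows by splitting the expectation according to whether the next state is 0. Being bounded, $\rho$ lies in $L_q$, and so $\rho\in\mathcal D_0'$.

Both theorems therefore apply with any estimator satisfying (9). For instance, $\alpha_t=1-2^{-t}$ and $\delta_t=2^{-t}$ give an average cost optimal policy. This choice is excluded in [13], because the discount factor changes at every step.

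## 7 Concluding remarks

In [13] the sequence $\alpha_t$ must be nondecreasing, change value $o(n)$ times up to time $n$, and satisfy $1-\alpha_t=O(t^{-\nu})$ with $0<\nu<\gamma/(3p')$. The proof there also uses $(1-\alpha_t)^{-1}=O(t^\nu)$. These restrictions are unnecessary here because the constant in (12) does not depend on $\alpha$, and the function $h$ in (15) does not depend on time.

Several other hypotheses of [13] were not used: lower semicontinuity of the cost, $\sigma$-compactness of the action sets, positive Harris recurrence, and the condition $\inf_fm(\psi_f)>0$. Smoothness of $\rho$ matters only as a way of producing estimators that satisfy (9).

Finally, under the hypotheses of Theorem 5.3, relations (15) and (17) give a finite-horizon bound, with $C_x$ independent of $n$:

$$\sum_{t=0}^{n-1}E_x^{\hat\pi}c(x_t,a_t)-nj^*\le\sum_{t=1}^{n-1}\delta_t+C_x\Big(1+\sum_{t=1}^{n-1}(1-\alpha_t+\varepsilon_t)\Big).$$
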